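# Sparse expansions beyond the coherence bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval and Nielsen proved that, in a dictionary of coherence $M$, an expansion with fewer than $(1+1/M)/2$ terms is the unique $\ell^\tau$ minimizer for all $0\le\tau\le1$. We weaken this hypothesis for arbitrary dictionaries. The coherence is replaced by an explicit average of *higher coherences* $M=M_1\ge M_2\ge\cdots$, which measure how obtuse a set of atoms can be. For every $\tau$ we find the optimal weights in this average. When only $M_1$ and one other $M_L$ are bounded, we determine the exact sparsity up to which simultaneous uniqueness is guaranteed. As applications, we obtain the best constant for unions of $L$ orthonormal bases for every $L$ and $\tau$. We also show that the Elad–Bruckstein bound $(\sqrt2-1/2)/M$ holds in every real dictionary with nonnegative inner products.

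**Keywords:** Sparse decomposition, dictionary, coherence, Basis Pursuit, Matching Pursuit, union of bases, Turán's theorem.

## 1. INTRODUCTION

A signal has many expansions in a redundant system, and sparseness is a natural criterion for choosing among them. One would like to know when the sparsest expansion is unique and independent of the way sparseness is measured.

Let $\mathcal H$ be a real or complex Hilbert space and $\mathcal D=\{g_k\}$ a *dictionary*, that is, a family of unit vectors (*atoms*) with dense span. For $0\le\tau\le1$ put $\|\mathbf c\|_\tau^\tau=\sum_k|c_k|^\tau$, with $0^0=0$, and consider the problem

$$\text{minimize }\|\mathbf c\|_\tau^\tau\quad\text{subject to}\quad f=\sum_kc_kg_k.\tag{1}$$

Sequences of finite cost are summable, so the series converges. Let $M=\sup_{j\ne k}|\langle g_j,g_k\rangle|$ be the *coherence*. Extending [2, 3], Gribonval and Nielsen [1, Theorem 1.1] proved that an expansion with at most $m$ terms is the unique solution of (1), for all $\tau$ at once, whenever

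$$(2m-1)M<1.\tag{2}$$

They later treated more general sparseness measures [4].

No better condition exists in terms of $M$ alone, as the $2m$ vertices of a regular simplex show (see also [5]). Refinements of (2) therefore use more information. One of them uses the Babel function [6]. The others assume that $\mathcal D$ splits into a few parts of smaller coherence: two orthonormal bases [7], several orthonormal bases [3, 6], two general parts (Kuppinger, Durisi and Bölcskei [8]), or several general parts (Li and Zhong [9]). All these conditions depend only on the moduli of the inner products, and they are designed for $\tau=0$ or $\tau=1$. Restricted isometry conditions, which go much further for random dictionaries, rely on spectral information that we do not assume.

Our condition requires no splitting. Define the *coherence of order $r$* by

$$M_r:=\sup\ \min_{0\le i<j\le r}\big(-\operatorname{Re}\langle\epsilon_ig_{k_i},\epsilon_jg_{k_j}\rangle\big)_+ ,\tag{3}$$

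where $z_+=\max(z,0)$ and the supremum is over distinct indices $k_0,\dots,k_r$ and scalars $\epsilon_i$ of modulus one. We set $M_r=0$ if there are at most $r$ atoms. Clearly $M=M_1\ge M_2\ge\cdots$. In Section 2 we prove the following theorem.

**THEOREM 1.1.** *Let $\mathcal D$ be any dictionary, in finite or infinite dimension, and let $m\ge2$ satisfy*

$$m\left(\frac98M_1+\frac38M_2+\sum_{r=3}^m\frac{M_r}{r(r-1)}\right)<1.\tag{4}$$

*Then every expansion with at most $m$ terms is the unique solution of (1), simultaneously for all $0\le\tau\le1$.*

The coefficients in the bracket add up to $2-1/m$, so (2) implies (4). The left side of (4) is strictly smaller than that of (2) unless $M_m=M$. For a finite dictionary, this exception means that some $m+1$ atoms have, up to phases, all their mutual inner products equal to $-M$. Upper bounds may be substituted for the $M_r$. For instance $\frac98mM_1+(\frac78m-1)M_2<1$ is sufficient, and this involves only triples of atoms.

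Theorem 1.1 is the case $\tau=1$ of a result with weights depending on $\tau$. In Section 3 we find sharp thresholds under bounds on $M_1$ and $M_L$, and deduce that these weights are optimal. Section 4 deals with Orthogonal Matching Pursuit. Section 5 treats structured dictionaries, and answers the question raised in [1, Section 5.1] about unions of bases when $\tau<1$.

## 2. UNIQUENESS OF SPARSE EXPANSIONS FROM HIGHER COHERENCES

In this section we attach a family of graphs to each element of the kernel, and we bound their degrees by their clique numbers.

### 2.1. Definitions

We say that $\mathcal D$ has property $U_\tau(m)$ if every expansion with at most $m$ terms is the unique solution of (1). The *kernel* of $\mathcal D$ is the set of summable $x$ with $\sum_kx_kg_k=0$. For a nonnegative sequence $u$ we write $u(S)=\sum_{k\in S}u_k$. Expanding $\|\sum_i\epsilon_ig_{k_i}\|^2\ge0$ gives $M_r\le1/r$, so $M_r\to0$.

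A pair $a,b\in\mathbb R^L$ is *balanced* if $0\le b_l\le a_l$, $\sum_la_l=1$ and $\sum_lb_l=1/2$. We put

$$Q_\tau(a,b):=\sum_{l=1}^La_l\big((1-\tau)a_l+2\tau b_l\big),\qquad\gamma_\tau(L):=\min_{(a,b)\text{ balanced}}Q_\tau(a,b).\tag{5}$$

The sequence $\gamma_\tau(L)$ is nonincreasing, with $\gamma_\tau(1)=1$ and $0\le\gamma_\tau(L)\le1/L$.

### 2.2. General results

We start with two known lemmas, whose proofs are included for convenience. The first is from [3, 4].

**LEMMA 2.1 (GRIBONVAL, NIELSEN).** *Property $U_\tau(m)$ fails if and only if there are $x\ne0$ in the kernel and a set $I$ of at most $m$ indices such that*

$$\sum_{k\in I}|x_k|^\tau\ge\sum_{k\notin I}|x_k|^\tau.\tag{6}$$

*In that case $I$ can be chosen in the support of $x$ so that (6) holds for every exponent in $[\tau,1]$. In particular, $U_\tau(m)$ implies $U_\sigma(m)$ for $0\le\sigma\le\tau$.*

*Proof.* Let $\mathbf c$ be supported on $I$, and let $\mathbf d\ne\mathbf c$ be an expansion of the same vector with no larger cost. Then $x=\mathbf c-\mathbf d$ satisfies

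$$\sum_{k\notin I}|x_k|^\tau\le\sum_{k\in I}(|c_k|^\tau-|d_k|^\tau)\le\sum_{k\in I}|x_k|^\tau.$$

Conversely, given (6), compare the expansions $x1_I$ and $-x1_{I^c}$.

Inequality (6) persists if $I$ is replaced by the indices of the $m$ largest nonzero moduli, or of all of them if there are fewer. Rescale $x$ so that $\min_I|x_k|=1$. Raising the exponent then cannot decrease the left side or increase the right side. □

The second is a weighted form of the degree majorization argument of Erdős [14].

**LEMMA 2.2 (ERDŐS).** *Consider a graph on a countable set $V$ with no clique of $L+1$ vertices, and let $N(k)$ be the set of neighbours of $k$. For every summable $u\ge0$ there is a partition $V_1,\dots,V_L$ of $V$, with empty parts allowed, such that*

$$u(N(k))\le u(V\setminus V_l)\qquad\text{for all }k\in V_l.$$

*Proof.* For finite $V$ we use induction on $L$. The cases $L=1$ and $V=\emptyset$ are trivial. Otherwise choose $v$ maximizing $u(N(v))$ and put $V_L=V\setminus N(v)$. The inequality holds on $V_L$ by maximality. The graph induced on $N(v)$ has no clique of $L$ vertices, so induction splits it into $V_1,\dots,V_{L-1}$. For $k\in V_l$ with $l<L$,

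$$u(N(k))\le u(V_L)+u(N(v)\setminus V_l)=u(V\setminus V_l).$$

If $V$ is infinite, partition the members of an increasing sequence of finite sets exhausting $V$. Along a diagonal subsequence the class of each vertex is eventually constant, and the inequalities pass to the limit by dominated convergence. □

Now let $\|x\|_1=1$, let $V$ be the support of $x$, and write $x_k=\epsilon_ku_k$ with $u_k=|x_k|$. For $t\ge0$ define a graph $\Gamma_t$ on $V$ by the neighbourhoods

$$N_t(k):=\{j\in V\setminus\{k\}:\ -\operatorname{Re}\langle\epsilon_jg_j,\epsilon_kg_k\rangle>t\}.$$

By (3), *the graph $\Gamma_t$ has no clique of $L+1$ vertices when $t\ge M_L$.* Moreover, if $k\in V$ and $\sum_jx_jg_j$ is orthogonal to $g_k$, then

$$u_k=-\sum_{j\ne k}u_j\operatorname{Re}\langle\epsilon_jg_j,\epsilon_kg_k\rangle\le\int_0^{M_1}u(N_t(k))\,dt.\tag{7}$$

The partitions given by Lemma 2.2 change with $t$. We therefore average (7) with weights that work at all levels together.

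**LEMMA 2.3.** *Suppose that (6) holds for a set $I\subset V$ of at most $m$ indices, and put $A=u(I)$. The probability vector*

$$y_k:=(1-\tau)u_k+\tau\,\frac{u_k1_I(k)}{A}$$

*satisfies $\sum_ky_ku_k\ge1/(2m)$.*

*Proof.* Let $S=\sum_ku_k^2$. Jensen's inequality for the convex function $z^{\tau-1}$, then (6), then Hölder's inequality give

$$S^{\tau-1}\le\sum_{k\in V}u_k\,u_k^{\tau-1}\le2\sum_{k\in I}u_k^\tau\le2m^{1-\tau}A^\tau.$$

Also $\sum_Iu_k^2\ge A^2/m$. By the inequality between weighted arithmetic and geometric means,

$$\sum_ky_ku_k\ge(1-\tau)S+\tau\frac Am\ge S^{1-\tau}\Big(\frac Am\Big)^\tau\ge\frac1{2m}.\qquad\square$$

**THEOREM 2.4.** *Let $0\le\tau\le1$ and $m\ge1$. Every dictionary satisfying*

$$(2m-1)M_1-\sum_{L\ge2}\big(2m\gamma_\tau(L)-1\big)_+\,(M_{L-1}-M_L)<1\tag{8}$$

*has property $U_\sigma(m)$ for all $0\le\sigma\le\tau$.*

*Proof.* By Lemma 2.1 it suffices to prove $U_\tau(m)$. If it fails, the same lemma gives $x$ in the kernel with $\|x\|_1=1$, and a set $I\subset V$ satisfying both (6) and $A=u(I)\ge1/2$. Put

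$$s=\sum_ky_ku_k,\qquad E(t)=\sum_ky_k\,u(N_t(k)).$$

Lemma 2.3 and (7) yield

$$1\le2ms\le\int_0^{M_1}2mE(t)\,dt.\tag{9}$$

Since $k\notin N_t(k)$, we always have $E(t)\le1-s\le1-1/(2m)$.

Suppose that $M_L\le t<M_{L-1}$. Apply Lemma 2.2 to $\Gamma_t$ and set

$$a_l=u(V_l),\qquad b_l=\frac{u(V_l\cap I)}{2A}.$$

This pair is balanced because $2A\ge1$, and $y(V_l)=(1-\tau)a_l+2\tau b_l$. Hence

$$E(t)\le\sum_ly(V_l)(1-a_l)=1-Q_\tau(a,b)\le1-\gamma_\tau(L).$$

The two bounds give $2mE(t)\le2m-1-(2m\gamma_\tau(L)-1)_+$ on this interval. Inserting this in (9) contradicts (8). □

For $\tau=0$, the bound $E(t)\le1-1/L$ is the Motzkin–Straus inequality [15], and our use of it parallels Wilf's eigenvalue bound [16].

### 2.3. Simplified results

Let $w_1,w_2,\dots$ be nonnegative weights with sum one, and let $T_L=\sum_{r\ge L}w_r$. Summation by parts gives

$$\sum_rw_rM_r=M_1-\sum_{L\ge2}T_L(M_{L-1}-M_L).\tag{10}$$

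The choice $T_L=\gamma_\tau(L)$ defines the average

$$\overline M_\tau:=\sum_{r\ge1}\big(\gamma_\tau(r)-\gamma_\tau(r+1)\big)M_r\le M.$$

Since $z_+\ge z$ and $\sum_{L\ge2}(M_{L-1}-M_L)=M_1$, the left side of (8) is at most $2m\overline M_\tau$.

**COROLLARY 1.** *If $2m\overline M_\tau<1$, then $U_\sigma(m)$ holds for all $0\le\sigma\le\tau$.*

**LEMMA 2.5.** *We have $\gamma_0(L)=1/L$, $\gamma_1(2)=7/16$, and $\gamma_1(L)=1/(2L-2)$ for $L\ge3$. For all $\tau$ and $L$,*

$$\gamma_\tau(L)\ge\frac{1+\sqrt{1-\tau^2}}{2L}.\tag{11}$$

*Proof.* Put $e=a-b$. Then

$$Q_\tau=\sum_l(b_l+e_l)\big((1+\tau)b_l+(1-\tau)e_l\big)\ge\sum_l\big(\sqrt{1+\tau}\,b_l+\sqrt{1-\tau}\,e_l\big)^2.$$

Since $\sum b_l=\sum e_l=1/2$, the Cauchy–Schwarz inequality gives (11), and with it $\gamma_0(L)=1/L$.

For $\tau=1$ let $\beta=\min_lb_l$. Then

$$Q_1=2\sum_lb_l^2+2\sum_lb_le_l\ge2\beta^2+\frac{2(\frac12-\beta)^2}{L-1}+\beta=\frac{\frac12+(L-3)\beta+2L\beta^2}{L-1}.$$

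Equality holds when $b_1=\beta$, $e_1=1/2$ and $b_2=\dots=b_L$. The minimum is at $\beta=0$ if $L\ge3$, and at $\beta=1/8$ if $L=2$. □

*Proof of Theorem 1.1.* Put $d_L=(2m\gamma_1(L)-1)_+$. For $m\ge2$ we have $d_1=2m-1$, $d_2=7m/8-1$, and $d_L=m/(L-1)-1$ for $3\le L\le m+1$. The later terms vanish. At $\tau=1$ the left side of (8) is $\sum_r(d_r-d_{r+1})M_r$, which is the left side of (4). □

## 3. SHARP THRESHOLDS

In this section $M$ and $\mu$ are parameters with $0\le\mu\le M<1$ and $M>0$, and $L\ge2$. Let $\mathcal C_L(M,\mu)$ be the class of dictionaries with

$$M_1\le M,\qquad M_L\le\mu.$$

By the pigeonhole principle, it contains every dictionary of coherence at most $M$ that splits into $L$ parts of coherence at most $\mu$. We write

$$\lambda=\frac M{1+\mu},\qquad\theta=1-\frac\mu M,\qquad\nu=\theta\lambda.$$

### 3.1. A pointwise bound and model dictionaries

**LEMMA 3.1.** *Let $\mathcal D\in\mathcal C_L(M,\mu)$ and $\|x\|_1=1$, with $u$ and $V$ as before. There is a partition $V_1,\dots,V_L$ of $V$ such that*

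$$u_k\le\lambda-\nu\,u(V_l)\tag{12}$$

*whenever $k\in V_l$ and $g_k$ is orthogonal to $\sum_jx_jg_j$.*

*Proof.* Apply Lemma 2.2 to $\Gamma_\mu$. Splitting the integral in (7) at $\mu$ gives $u_k\le\mu(1-u_k)+(M-\mu)(1-u(V_l))$, which is (12). □

For the examples, take $L$ blocks of indices of sizes $n_1,\dots,n_L\ge0$. Let $G$ be the matrix with diagonal entries $1$, other entries $-\mu$ within a block, and entries $-M$ between blocks. If $x$ equals $h_l>0$ on block $l$, then for $k$ in that block

$$(Gx)_k=(1+\mu)\Big[(1+\nu n_l)h_l-\lambda\sum_jn_jh_j\Big].\tag{13}$$

**LEMMA 3.2.** *If the numbers (13) are nonnegative, then $G$ is the Gram matrix of a real dictionary in $\mathcal C_L(M,\mu)$, which we call a model dictionary.*

*Proof.* For real $z$,

$$z^TGz=\sum_k\frac{(Gx)_k}{x_k}z_k^2-\sum_{j<k}G_{jk}x_jx_k\Big(\frac{z_j}{x_j}-\frac{z_k}{x_k}\Big)^2\ge0.$$

So $G$ is a Gram matrix, and each of its $L$ blocks has coherence at most $\mu$. □

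### 3.2. The best constant for each exponent

Call a pair $a,b\in\mathbb R^L$ *admissible* if $0\le b_l\le a_l$, $\sum_la_l=1$, $\theta a_l<1$ and

$$\sum_l(2b_l-a_l)(1-\theta a_l)^{\tau-1}\ge0.\tag{14}$$

Its *cost* is $\sum_lb_l/(1-\theta a_l)$. Let $\kappa_\tau(L,\theta)$ be the infimum of the cost over admissible pairs.

**THEOREM 3.3.**

1. *If $m<(1+\mu)\kappa_\tau(L,\theta)/M$, then every dictionary in $\mathcal C_L(M,\mu)$ has property $U_\tau(m)$.*
2. *Fix $\tau,L,\theta$ and $\kappa'>\kappa_\tau(L,\theta)$. There are model dictionaries with arbitrarily small $M$, and $\mu=(1-\theta)M$, for which $U_\tau(m)$ fails for some $m<\kappa'/M$.*

Since $\kappa_\tau(L,0)=1/2$, the case $\mu=M$ is exactly condition (2).

*Proof of part 1.* Suppose that $U_\tau(m)$ fails. Take $x$ and $I\subset V$ from Lemma 2.1, with $\|x\|_1=1$, and take the partition of Lemma 3.1. Put

$$p_l=\operatorname{card}(I\cap V_l),\qquad b_l^0=u(I\cap V_l),\qquad e_l=u(V_l\setminus I).$$

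Define $H_l(z)=\lambda(\sum_jz_j-\theta z_l)$, and let $T$ be the nonnegative matrix given by $(Tz)_l=p_lH_l(z)$. By (12), $b^0\le T(b^0+e)$ entrywise. It suffices to produce an admissible pair of cost at most $\lambda m$.

*Case 1: the spectral radius of $T$ is at least one.* The Perron–Frobenius theorem gives a probability vector $a$ with $a_l\le p_l\lambda(1-\theta a_l)$. This excludes $\theta a_l=1$. The pair $(a,a)$ is admissible and has cost at most $\lambda m$.

*Case 2: the spectral radius is less than one.* Then $(\mathrm{Id}-T)^{-1}=\sum_{n\ge0}T^n$ is nonnegative. The solution of $b=T(b+e)$ satisfies

$$b-b^0=(\mathrm{Id}-T)^{-1}\big(T(b^0+e)-b^0\big)\ge0.$$

Put $a=b+e$ and $h_l=H_l(a)$, so that $b_l=p_lh_l$. We have $h_l\ge\lambda-\nu u(V_l)$. The last number is positive, since otherwise $V_l=V$ and (12) would force $u=0$. By (12), $u_k\le h_l$ on $V_l$. Therefore

$$\sum_lb_lh_l^{\tau-1}=\sum_lp_lh_l^\tau\ge\sum_{k\in I}u_k^\tau\ge\sum_{k\in V\setminus I}u_k^\tau\ge\sum_le_lh_l^{\tau-1}.$$

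After division by $\sum_la_l$, the pair $(a,b)$ is thus admissible. Its cost is $\lambda\sum_lb_l/h_l\le\lambda m$.

*Proof of part 2.* Choose an admissible pair of cost less than $\kappa'$. Moving $b$ slightly towards $a$, we may assume that (14) is strict. For large $R$ put

$$n_l=\Big\lfloor\frac{Ra_l}{1-\theta a_l}\Big\rfloor,\qquad p_l=\Big\lfloor\frac{Rb_l}{1-\theta a_l}\Big\rfloor\le n_l.$$

As $R\to\infty$, the functions $z\mapsto\sum_lzn_l/(R+\theta zn_l)$ converge to a strictly increasing function that equals $1$ at $z=1$. Hence they take the value $1$ at points $z_R\to1$.

Set $\lambda=z_R/R$, which corresponds to $M=\lambda/(1-(1-\theta)\lambda)$, and put $h_l=\lambda/(1+\nu n_l)$. Then $\sum_ln_lh_l=1$, so (13) vanishes. Lemma 3.2 gives a model dictionary with $x$ in its kernel.

Let $I$ contain $p_l$ indices from block $l$, and put $m=\sum_lp_l$. Since $h_l/\lambda\to1-\theta a_l$, the quantity

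$$\frac1R\sum_l(2p_l-n_l)(h_l/\lambda)^\tau$$

tends to the left side of (14), which is positive. So (6) holds for large $R$. Finally, $M\to0$ and $mM$ tends to the cost of $(a,b)$. □

### 3.3. The exact threshold for simultaneous uniqueness

For all exponents together there is a necessary and sufficient condition, with no passage to the limit. For $p\in\mathbb Z_{\ge0}^L$ put

$$F(p):=\frac{(M+\mu)p_1}{1+\mu+(M-\mu)p_1}+\sum_{l=2}^L\frac{2Mp_l}{1+\mu+(M-\mu)p_l}.$$

For dictionaries given with a splitting, the inequality $F(p)<1$ appears as a sufficient condition in [3] for $\mu=0$, in [8] for $L=2$, and in [9] in general. We show that it needs no splitting and that it is exact.

**THEOREM 3.4.** *For $m\ge1$ the following are equivalent.*

1. *Every dictionary in $\mathcal C_L(M,\mu)$ has property $U_\tau(m)$ for all $0\le\tau\le1$.*
2. *$F(p)<1$ whenever $\sum_lp_l=m$.*

*If $L\ge3$, it is enough to test one vector $p^*$ of sum $m$, with $p_1^*=0$ and the other entries differing by at most one. In particular, if $L\ge3$ and $L-1$ divides $m$, the condition is*

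$$m<\frac{(L-1)(1+\mu)}{(2L-3)M+\mu}.$$

*Proof.* Let $\phi(z)=z/(1+\nu z)$. This function is increasing and concave, $\nu\phi<1$, and

$$F(p)=2\lambda\sum_l\phi(p_l)-\nu\phi(p_1).$$

*Sufficiency.* By Lemma 2.1 we need only consider $\tau=1$. Suppose that $U_1(m)$ fails. Use the notation $p_l,b_l^0,e_l$ of the previous proof, numbered so that $p_1$ is smallest. Inequality (12) gives $b_l^0\le\phi(p_l)(\lambda-\nu e_l)$. Summing over $l$, with $A=u(I)\ge1/2$, we get

$$\lambda\sum_l\phi(p_l)\ge A+\nu\phi(p_1)(1-A)\ge\frac{1+\nu\phi(p_1)}2.$$

Thus $F(p)\ge1$. Since $F$ increases in each variable, statement 2 fails.

*Necessity.* Suppose that $F(p)\ge1$ and $\sum_lp_l=m$. Multiplying $M$ and $\mu$ by a common factor in $(0,1]$ shrinks the class, so by continuity we may assume $F(p)=1$. Take $n_l=p_l$ and

$$h_1=\frac{\lambda-\nu/2}{1+\nu p_1},\qquad h_l=\frac\lambda{1+\nu p_l}\quad(l\ge2).$$

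Then $\sum_lp_lh_l=1/2$. The numbers (13) equal $\mu/2$ on the first block and $M/2$ on the others, so there is a model dictionary with $m$ atoms.

Put $v=2\sum_kx_kg_k$. Its inner product with $g_k$ is $\mu$ on the first block and $M$ elsewhere, and $\|v\|^2$ is a convex combination of these numbers. Hence $\|v\|^2\le M$. Also $v\ne0$: otherwise $\mu=0$ and $p_1=m$, which gives $F(p)<1$.

In an orthogonal space take unit vectors $z_1,\dots,z_n$ with mutual inner products $-1/(n-1)$, so that their sum is zero. Add the atoms

$$g_j'=v+\sqrt{1-\|v\|^2}\,z_j.$$

For large $n$ their mutual inner products lie in $(0,M]$, so the coherence is still at most $M$. The two expansions $v=2\sum_kx_kg_k=\frac1n\sum_jg_j'$ both have $\ell^1$ norm one. Thus $U_1(m)$ fails.

It remains to check that $M_L\le\mu$ in this real dictionary. Suppose that $L+1\ge3$ signed atoms have all their mutual inner products below $-\mu$. For any three of them the product of the three inner products is negative, and this product does not depend on the signs. It is nonnegative for any triple containing two new atoms. So at most one of our atoms is new, and we count it in the first block. Two of the $L+1$ atoms then lie in the same block, where inner products have modulus $\mu$. This is a contradiction.

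*Reduction to $p^*$.* Let $L\ge3$ and $F(p^*)<1$, and let $q$ be the largest entry of $p^*$. Another entry is at least $q-1$, so $2\lambda(\phi(q)+\phi(q-1))<1$. Consequently

$$D:=2\lambda\big(\phi(q)-\phi(q-1)\big)=2\lambda\big(1-\nu\phi(q)\big)\big(1-\nu\phi(q-1)\big)\ge2\lambda-\nu\ge(2\lambda-\nu)\phi(1).$$

By concavity, each unit removed from an entry of $p^*$ lowers $F$ by at least $D$, and each unit added to an entry raises $F$ by at most $D$. So $p^*$ maximizes $F$ among vectors of sum $m$. □

### 3.4. Optimality of the weights

The constants $\gamma_\tau$ describe $\kappa_\tau$ to first order.

**LEMMA 3.5.** *Let $(a,b)$ be balanced with $\Delta:=\sum_la_l(a_l-2b_l)\ge0$, and let $\delta=\theta\max_la_l$. As $\delta\to0$,*

$$\kappa_\tau(L,\theta)\le\tfrac12\big(1+\theta Q_\tau(a,b)\big)+O(\delta^2),$$

*with an absolute implied constant.*

*Proof.* Put $b'=b+\eta(a-b)$ with $\eta=(1-\tau)\theta\Delta+C\delta^2$. We have

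$$1\le(1-\theta a_l)^{\tau-1}=1+(1-\tau)\theta a_l+O(\delta^2).$$

Hence the left side of (14) for $(a,b')$ is at least $\eta-(1-\tau)\theta\Delta-O(\delta^2)$, with an implied constant independent of $C$. For a suitable absolute $C$ and small $\delta$, the pair is admissible. Its cost is

$$\frac{1+\eta}2+\theta\sum_la_lb_l+O(\delta^2).$$

Now use $Q_\tau=(1-\tau)\Delta+2\sum_la_lb_l$. □

**THEOREM 3.6.** *Fix $\tau$, and let $w_r\ge0$ have sum one. Suppose that $2m\sum_rw_rM_r<1$ implies $U_\tau(m)$ for all dictionaries and all $m$. Then $\sum_rw_rM_r\ge\overline M_\tau$ for every dictionary.*

*Proof.* On $\mathcal C_L(M,\mu)$ we have $\sum_rw_rM_r\le M(1-\theta T_L)$. Part 2 of Theorem 3.3 therefore gives

$$2\kappa_\tau(L,\theta)(1-\theta T_L)\ge1.\tag{15}$$

Since $Q_\tau=\sum_la_l^2-\tau\Delta$, some minimizer in (5) has $\Delta\ge0$: if $\Delta<0$, replace $b$ by $a/2$. Lemma 3.5 then gives $2\kappa_\tau(L,\theta)\le1+\theta\gamma_\tau(L)+O(\theta^2)$. Letting $\theta\to0$ in (15), we obtain $T_L\le\gamma_\tau(L)$ for every $L\ge2$. The conclusion follows from (10). □

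In particular, the sequence $\frac98,\frac38,\frac16,\frac1{12},\dots$ of Theorem 1.1 is the best one with sum $2$.

## 4. EXACT RECOVERY WITH A GREEDY ALGORITHM

Property $U_1(m)$ says that Basis Pursuit recovers every $m$-term expansion. Our conditions also cover Orthogonal Matching Pursuit (OMP).

Let $T_I\mathbf d=\sum_{k\in I}d_kg_k$, and let $T_I^\dagger$ be the pseudo-inverse. Tropp [6] proved the following for finite dictionaries. If the atoms indexed by $I$ are independent and

$$\max_{j\notin I}\|T_I^\dagger g_j\|_1<1,\tag{16}$$

then OMP recovers every expansion supported on $I$ in at most $\operatorname{card}(I)$ steps.

**THEOREM 4.1.** *Let $\mathcal D$ be finite. Assume either the hypothesis of Theorem 1.1, or that $\mathcal D\in\mathcal C_L(M,\mu)$ and statement 2 of Theorem 3.4 holds. Then OMP recovers every $m$-term expansion in at most $m$ steps.*

*Proof.* Let $\operatorname{card}(I)\le m$. Independence follows from $U_1(m)$. Suppose that $\mathbf d=T_I^\dagger g_j$ has $\|\mathbf d\|_1\ge1$ for some $j\notin I$. Let $x$ equal $\mathbf d$ on $I$, $-1$ at $j$ and $0$ elsewhere, and normalize it in $\ell^1$. Then $u(I)\ge1/2$, and $\sum_ix_ig_i$ is orthogonal to $g_k$ for every $k\in I$.

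At $\tau=1$, the proof of Theorem 2.4 uses (7) only for $k\in I\cap V$, since $y$ is supported there. The sufficiency proof of Theorem 3.4 likewise uses (12) only on $I\cap V$. Both arguments therefore apply to $x$ and give a contradiction. Thus (16) holds. □

## 5. STRUCTURED REDUNDANT DICTIONARIES

We now specialize to $\mu=0$ and write $\kappa_\tau(L)=\kappa_\tau(L,1)$. Here $M\in(0,1)$ is again the coherence.

### 5.1. Sharp recovery conditions for unions of bases

For a union of $L$ orthonormal bases, [1, 3] give the thresholds $\frac{L}{2(L-1)M}$ at $\tau=0$ and $\big(\sqrt2-1+\frac1{2(L-1)}\big)/M$ at $\tau=1$. Sharpness questions at these two endpoints have been studied in [10–13]. The next theorem covers the whole interval. Its sufficient condition at $\tau=1$ can also be obtained by optimizing [1, Eq. (32)].

**THEOREM 5.1.** *In a union of $L$ orthonormal bases, $m<\kappa_\tau(L)/M$ implies $U_\sigma(m)$ for all $0\le\sigma\le\tau$. For every $L\ge2$ and $0\le\tau\le1$, no larger constant has this property. Moreover*

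$$\kappa_\tau(2)=\min_{0<z\le1}\Big(z+\frac1{2z}-\frac{z^{1-\tau}}2\Big),\qquad\kappa_1(L)=\frac{L-1}{2L-3}\quad(L\ge3),$$

*and, for fixed $\tau$ and $L\to\infty$,*

$$\kappa_\tau(L)=\frac12+\frac{1+\sqrt{1-\tau^2}}{4L}+O(L^{-2}).$$

*Proof.* Sufficiency follows from Theorem 3.3 and Lemma 2.1.

*Sharpness.* For $\theta=1$, the models in part 2 of Theorem 3.3 are unions of $L$ orthonormal systems, with coherence exactly $M$. Embed such a model, with $n$ atoms, in $\mathbb R^N$. Complete each system independently by a uniformly random orthonormal basis of its orthogonal complement.

If $z$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\mathbb P(|\langle z,v\rangle|>M)\le2e^{-dM^2/2}$ [17]. So the coherence increases with probability at most $2L^2N^2e^{-(N-n)M^2/2}$, which is less than one for large $N$. Adding atoms preserves the failure of $U_\tau(m)$.

*Two bases.* Assume $a_1\le a_2$, and put $z=a_1/a_2$ and $q_l=b_l/(1-a_l)$. The constraints are $0\le q_1\le z$, $0\le q_2\le1/z$ and $2q_1-z+(2q_2-1/z)z^\tau\ge0$. They give

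$$q_1+q_2\ge\frac1{2z}+\frac{z^{1-\tau}}2-q_1(z^{-\tau}-1)\ge z+\frac1{2z}-\frac{z^{1-\tau}}2.$$

Equality holds at $q_1=z$, $q_2=(1/z-z^{1-\tau})/2$.

*The case $\tau=1$, $L\ge3$.* Condition (14) reads $\sum_lb_l\ge1/2$, so we may restrict to balanced pairs. By the Cauchy–Schwarz inequality, the cost is at least

$$\frac{1/4}{\sum_lb_l(1-a_l)}\ge\frac1{2(1-\gamma_1(L))}=\frac{L-1}{2L-3}.$$

Equality holds for $a_1=1/2$, $b_1=0$ and $a_l=b_l=1/(2L-2)$ for $l\ge2$.

*Large $L$.* We may assume $\tau<1$. Applying (15) to the weights of Corollary 1 gives $\kappa_\tau(L)\ge(1+\gamma_\tau(L))/2$, and the lower bound follows from (11). For the upper bound take

$$r=\Big\lceil\frac{L\sqrt{1+\tau}}{\sqrt{1+\tau}+\sqrt{1-\tau}}\Big\rceil.$$

Put $a_l=b_l=1/(2r)$ for $l\le r$, and $a_l=1/(2(L-r))$, $b_l=0$ for $l>r$. Then $\Delta\ge0$ because $r\ge L/2$. Also $\delta=O(1/L)$ and

$$Q_\tau=\frac{1+\tau}{4r}+\frac{1-\tau}{4(L-r)}=\frac{1+\sqrt{1-\tau^2}}{2L}+O(L^{-2}).$$

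Lemma 3.5 completes the proof. □

For two bases the constant goes from $1$ at $\tau=0$, through about $0.977$ at $\tau=1/2$, to $\sqrt2-1/2$ at $\tau=1$. The two endpoint values are those of Elad and Bruckstein [7].

Gribonval and Nielsen asked whether their $\ell^1$ condition on the number of atoms taken from each basis [1, Eq. (32)] has a counterpart for $\tau<1$. The following result provides one.

**THEOREM 5.2.** *In a union of $L$ orthonormal bases, let $I$ contain $p_l$ indices from the $l$-th basis. Suppose that*

$$\sum_l\frac{n_l-2p_l}{(1+Mn_l)^\tau}>0\quad\text{for all real }n_l\ge p_l\text{ with }\sum_l\frac{Mn_l}{1+Mn_l}\ge1.\tag{17}$$

*Then every expansion supported on $I$ is the unique solution of (1).*

*Proof.* Otherwise (6) holds for this $I$ and a normalized element of the kernel. By (7), inequality (12) holds with $\mu=0$ for the partition into bases. Repeat the proof of part 1 of Theorem 3.3 with the given $p_l$, which is possible because it needs only $\operatorname{card}(I\cap V_l)\le p_l$.

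In Case 1 we get $a_l\le Mp_l/(1+Mp_l)$, so $n_l=p_l$ violates (17). In Case 2 the normalized pair satisfies $b_l=p_lM(1-a_l)$. Put $n_l=a_l/(M(1-a_l))\ge p_l$. Then $Mn_l/(1+Mn_l)=a_l$, and (14) contradicts (17). □

### 5.2. Dictionaries without a splitting

The higher coherences take signs and phases into account, so they can be small even when no splitting is useful.

**COROLLARY 2.** *Let $\mathcal D$ be a real dictionary with $\langle g_j,g_k\rangle\ge0$ for all $j,k$. Then $U_\tau(m)$ holds for $m<\kappa_\tau(2)/M$. In particular, every expansion with fewer than $(\sqrt2-1/2)/M$ terms is the unique solution of (1) for all $0\le\tau\le1$. These constants are best possible.*

*Proof.* The product of the inner products in any triple is nonnegative and does not depend on signs. Hence $M_2=0$, and Theorem 3.3 applies. For sharpness, take the models with $L=2$ and $\theta=1$, and reverse the signs in one block. □

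This covers every dictionary of nonnegative vectors or functions, with real coefficients of arbitrary sign. Related improvements were known for binary matrices [18, 19].

**EXAMPLE 1 (IMAGINARY INNER PRODUCTS).** Suppose that the inner products of distinct atoms are purely imaginary, as in the equiangular tight frames built from skew conference matrices. Among any $r+1$ phases, two differ by at most $\pi/(r+1)$ modulo $\pi$. Thus $M_r\le M\sin(\pi/(r+1))$, and the bracket in (4) is at most

$$\Big(\frac98+\frac{3\sqrt3}{16}+\frac\pi{12}\Big)M<1.72\,M.$$

Theorem 1.1 therefore applies for $2\le m\le0.58/M$. For such an equiangular frame the Babel function gives only (2), and every part with at least two atoms has coherence $M$. We do not claim that $0.58$ is optimal for these frames.

## 6. CONCLUSION

In the simultaneous uniqueness theorem of Gribonval and Nielsen, the coherence can be replaced by an average of higher coherences, with no structural assumption on the dictionary. We have found the optimal average for each exponent, and the exact threshold for simultaneous uniqueness under bounds on $M_1$ and $M_L$. The gain over (2) is a bounded factor, and the examples of Section 3 show that this is unavoidable with such information.

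Some questions remain. For $\tau<1$ our constants are sharp as $M\to0$, but we have not determined the exact integer threshold for each $M$. The extremal unions of bases in Section 5 are not mutually unbiased, and we do not know whether mutually unbiased bases attain $\kappa_\tau(L)$ for all $\tau$ and $L$.
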